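\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\toP}{\xrightarrow{\pr}}

\title{Consistency and asymptotic normality of the discretized maximum likelihood drift estimator without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion $dX=\theta a(X)\,dt+b(X)\,dW$ with Lipschitz coefficients is observed with step $1/n$ up to time $n^\alpha$. For $\alpha\le1$, we prove that the discretized maximum likelihood estimator of $\theta$ is consistent whatever the long-time behavior of $X$, and strongly consistent if $\alpha<1$. Its studentized error is asymptotically normal under a single integral condition, which allows null recurrence and involves no regular variation. For $\alpha>1$ both properties can fail. We give conditions on the observed information that restore them and show that these conditions are sharp.
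\end{abstract}

\section{Introduction}

Drift estimation is best understood for ergodic diffusions; see the monograph \cite{Kut}. We study the scalar equation
\[
dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t,
\]
whose solution may be positive recurrent, null recurrent or transient according to the value of the unknown $\theta$. A continuous record on $[0,t]$ leads to the maximum likelihood estimator (MLE)
\[
\tilde\theta_t=\frac1{J_t}\int_0^t\frac{a(X_s)}{b(X_s)^2}\,dX_s,
\qquad J_t=\int_0^t\frac{a(X_s)^2}{b(X_s)^2}\,ds .
\]
If only the values $X_{k/n}$, $0\le k\le n^{1+\alpha}$, are available, one replaces the integrals by sums and obtains an estimator $\hat\theta_n$.

Mishura \cite{Mis} showed that $\tilde\theta_t$ is strongly consistent in every regime, and that so is $\hat\theta_n$ when the coefficients are bounded and $\alpha<1/2$. Ralchenko \cite{Ral} proved weak consistency and asymptotic normality of $\hat\theta_n$ for Lipschitz coefficients and $\alpha<1$. His theorem requires positive recurrence, an invariant law with all moments finite, and polynomial growth of $1/b$. For smooth ergodic models, the range $\alpha<2$ goes back to \cite{FZ,Yos}, and higher-order estimators allow larger $\alpha$ \cite{Kes,Sor}.

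Less is known without ergodicity. For continuous records, mixed normal limits were obtained in \cite{HK,HZ} from the limit theory of \cite{HL}, which needs regularly varying return times. For general recurrent diffusions, tightness results that yield rates of convergence are given in \cite{LL}. For discrete data, Jacod \cite{Jac} and Shimizu \cite{Shi} obtained rates of convergence under identifiability or tightness hypotheses. The limit theorems closest to ours are those of Jeong and Park \cite{JP}, see also \cite{KP}. They cover approximate likelihood estimators for smooth null recurrent models under regular variation.

We keep the estimator and the Lipschitz condition of \cite{Ral} and remove the three requirements listed above. Consistency needs nothing in their place, and it is strong for all $\alpha<1$, which also improves the discrete-time result of \cite{Mis}. For asymptotic normality they are replaced by one weaker integral condition. We find the sharp sampling conditions for both properties. We also prove a comparison with $\tilde\theta_t$ that applies to transient models.

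Section~\ref{s:res} states the results and Section~\ref{s:ex} illustrates them. The theorems are proved in Section~\ref{s:pf}.

\section{Model description and main results}\label{s:res}

Fix $\theta,x_0\in\R$ and a standard Wiener process $W$, and let
\[
X_t=x_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dW_s .
\]
We write $\pr$ for the underlying probability, or $\pr_\theta$ when $\theta$ varies. Two conditions are in force throughout the paper.
\begin{itemize}
\item[(B1)] There is $L>0$ such that $|a(x)-a(y)|+|b(x)-b(y)|\le L|x-y|$ for all $x,y$.
\item[(B2)] The function $b$ has no zeros, and $a\not\equiv0$.
\end{itemize}
Put
\[
u=\frac ab,\quad c=\frac a{b^2},\quad d=u^2,\quad
\varphi(x)=\exp\Big\{-2\theta\int_0^xc(y)\,dy\Big\},\quad
\Phi(x)=\int_0^x\varphi(y)\,dy .
\]
The next condition is assumed only where stated.
\begin{itemize}
\item[(B3)] $\displaystyle\int_\R\frac{c(x)^2}{\varphi(x)}\,dx<\infty$.
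\end{itemize}
It says that $d$ is integrable for the speed measure $m(dx)=dx/(b(x)^2\varphi(x))$, which may have infinite mass.

Let $\alpha>0$, $N=\lfloor n^{1+\alpha}\rfloor$ and $T=N/n$. The observed information, the estimator and its studentized error are
\[
I_n=\frac1n\sum_{k=1}^Nd\big(X_{\frac{k-1}n}\big),\qquad
\hat\theta_n=\frac1{I_n}\sum_{k=1}^Nc\big(X_{\frac{k-1}n}\big)\big(X_{\frac kn}-X_{\frac{k-1}n}\big),\qquad
Z_n=\sqrt{I_n}\,(\hat\theta_n-\theta).
\]
By Lemma~\ref{l:info} below, $I_n\to\infty$ a.s., so the definitions on $\{I_n=0\}$ are immaterial.

\begin{theorem}\label{t:main}
Assume {\rm(B1)} and {\rm(B2)}.
\begin{itemize}
\item[\rm(i)] If $n^{\alpha-1}/I_n\toP0$, then $\hat\theta_n\toP\theta$. If $\alpha<1$, then $\hat\theta_n\to\theta$ a.s.
\item[\rm(ii)] If {\rm(B3)} holds and $n^{\alpha-1}/\sqrt{I_n}\toP0$, then $Z_n\Rightarrow N(0,1)$.
\end{itemize}
Both conditions on $I_n$ hold automatically when $\alpha\le1$.
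\end{theorem}

The range $\alpha\le1$ cannot be enlarged, and in neither condition can convergence to zero be relaxed to boundedness. To state this, write $U_n\asymp_Pv_n$ if
$\lim_{R\to\infty}\liminf_n\pr(R^{-1}\le U_n/v_n\le R)=1$.

\begin{theorem}\label{t:sharp}
Let $\alpha>1$, $b\equiv1$ and $\theta=1$. Each of the following occurs for some bounded Lipschitz $a\in C^\infty(\R)$:
\begin{itemize}
\item[\rm(i)] $I_n\asymp_Pn^{\alpha-1}$, and $\hat\theta_n$ does not converge to $\theta$ in probability;
\item[\rm(ii)] {\rm(B3)} holds, and $Z_n\toP-\infty$;
\item[\rm(iii)] provided that $\alpha<2$: {\rm(B3)} holds, $\sqrt{I_n}\asymp_Pn^{\alpha-1}$, and $Z_n\not\Rightarrow N(0,1)$.
\end{itemize}
\end{theorem}

The next theorem compares $\hat\theta_n$ with the continuous-record MLE. It assumes no recurrence.

\begin{theorem}\label{t:comp}
Assume {\rm(B1)}, {\rm(B2)} and
\begin{gather}
\theta^2\max_{0\le k<N}d(X_{k/n})=O_P(n),\label{F}\\
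\frac{T+I_n}{n\sqrt{I_n}}\toP0.\label{S}
\end{gather}
Then $I_n/J_T\toP1$ and $Z_n=(1+o_P(1))\sqrt{J_T}\,(\tilde\theta_T-\theta)+o_P(1)$.
\end{theorem}

The following corollary contains the main theorem of \cite{Ral}.

\begin{corollary}\label{c:erg}
Assume {\rm(B1)}, {\rm(B2)} and $m(\R)<\infty$, and let $\xi_\theta$ have law $m/m(\R)$. If $\theta=0$, assume also that $\E d(\xi_\theta)<\infty$. Then $0<\E d(\xi_\theta)<\infty$, and
\begin{itemize}
\item[\rm(i)] $\hat\theta_n\toP\theta$ for every $\alpha>0$;
\item[\rm(ii)] $n^{\alpha/2}(\hat\theta_n-\theta)\Rightarrow N(0,1/\E d(\xi_\theta))$ for every $\alpha<2$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (B3) is equivalent to $\E d(\xi_\theta)<\infty$; we check it for $\theta\ne0$. For $R\ge1$ let $g(x)=\min\{1,(2-|x|/R)^+\}$ and $S_R=\int g^2u^2\,dm$. By (B1), $bg'$ is bounded uniformly in $R$. Since $(1/\varphi)'=2\theta c/\varphi$ and $b^2c'=a'-2ub'$ a.e., integration by parts gives
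\[
2|\theta|S_R=\Big|\int\frac{(g^2c)'}{\varphi}\,dx\Big|\le C\int(1+g|u|)\,dm\le C\big(m(\R)+\sqrt{m(\R)S_R}\,\big).
\]
So $S_R$ is bounded in $R$, which is (B3).

By Lemma~\ref{l:rec}, $X$ is recurrent and \eqref{F} holds. The ergodic theorem \cite[Thm.~1.16]{Kut} gives $J_T/T\to\E d(\xi_\theta)>0$ a.s. By Lemma~\ref{l:comp}, $I_n/T$ has the same limit in probability. Now apply Theorem~\ref{t:main}.
\end{proof}

\begin{corollary}\label{c:bdd}
Assume {\rm(B1)} and {\rm(B2)}, and let $a/b$ be bounded.
\begin{itemize}
\item[\rm(i)] Suppose that $J_t/v(t)\toP\eta$ for a deterministic function $v$ and a random variable $\eta\in(0,\infty)$. If $n^{2\alpha-2}=o(v(T))$, then $Z_n\Rightarrow N(0,1)$.
\item[\rm(ii)] If $\alpha\le1$, then, with no further assumption, for all $\theta_1<\theta_2$ and $z\in\R$,
\[
\frac1{\theta_2-\theta_1}\int_{\theta_1}^{\theta_2}\pr_\theta(Z_n\le z)\,d\theta\to\frac1{\sqrt{2\pi}}\int_{-\infty}^ze^{-y^2/2}\,dy .
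\]
\end{itemize}
\end{corollary}

\begin{proof}
Here \eqref{F} is trivial and $I_n\le CT$. By Lemmas~\ref{l:info} and \ref{l:comp}, \eqref{S} holds in both cases. By Theorem~\ref{t:comp} it suffices to consider
$\sqrt{J_t}(\tilde\theta_t-\theta)=M_t/\sqrt{J_t}$, where $M_t=\int_0^tu(X_s)\,dW_s$.

(i) If a continuous local martingale satisfies $\langle M\rangle_t/v(t)\toP\eta\in(0,\infty)$ with $v(t)\to\infty$, then $M_t/\sqrt{\langle M\rangle_t}\Rightarrow N(0,1)$; see \cite{vZ}.

(ii) We use the Bayesian averaging argument of sequential analysis \cite{Woo}. Let $\theta$ be uniform on $[\theta_1,\theta_2]$. By Girsanov's theorem, the likelihood is proportional to $\exp\{-J_t(\theta-\tilde\theta_t)^2/2\}$ when $J_t>0$. So, given the path on $[0,t]$, the variable $\sqrt{J_t}(\tilde\theta_t-\theta)$ is standard normal conditioned on
$[\sqrt{J_t}(\tilde\theta_t-\theta_2),\sqrt{J_t}(\tilde\theta_t-\theta_1)]$.
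By Lemma~\ref{l:info} the endpoints tend to $-\infty$ and $+\infty$. Hence the averaged law tends to $N(0,1)$. The conclusion of Theorem~\ref{t:comp} persists under the averaged measure by dominated convergence.
\end{proof}

\begin{remark}
Theorem~\ref{t:sharp} gives sharpness over the class of Lipschitz models; a particular model may allow a larger $\alpha$. Condition (B3) is not necessary for asymptotic normality, but it cannot be replaced by recurrence. See examples (1) and (4) below.
\end{remark}

\section{Some examples}\label{s:ex}

The first two models were simulated in \cite{Ral} at $\theta=2$.

(1) Let $a(x)=-\arctan x$ and $b\equiv1$. For $\theta>0$, Corollary~\ref{c:erg} applies. For $\theta\le0$, $X$ is a Wiener process or is transient. Then (B3) fails, but $J_t/t\toP\pi^2/4$ and Corollary~\ref{c:bdd} applies. Thus $Z_n\Rightarrow N(0,1)$ for all $\theta\in\R$ and $\alpha<2$.

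(2) Let $a(x)=-x/(1+x^2)$ and $b\equiv1$, so that $\varphi(x)=(1+x^2)^\theta$. There is never an invariant law with all moments finite, so the main theorem of \cite{Ral} does not apply. Condition (B3) holds exactly for $\theta>-1/2$. For $|\theta|<1/2$, the null recurrent case of \cite{HK}, Lemma~\ref{l:pow} gives $J_T\asymp_PT^{\theta+1/2}$. By Lemma~\ref{l:comp} and Theorem~\ref{t:main}, $Z_n\Rightarrow N(0,1)$ for $\alpha<4/(3-2\theta)$.

(3) If $a$ has compact support, then (B3) holds for every $\theta$ and every $b$ allowed by (B1) and (B2). So $Z_n\Rightarrow N(0,1)$ for $\alpha\le1$, however irregularly $b$ behaves at infinity.

(4) Let $a(x)=x$, $b\equiv1$ and $\theta=0$. The process is recurrent, but by Brownian scaling $Z_n$ converges in law to the non-Gaussian Dickey--Fuller variable $\int_0^1W_s\,dW_s/(\int_0^1W_s^2\,ds)^{1/2}$.

\section{Proofs of the theorems}\label{s:pf}

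Changing the signs of $b$ and $W$ if necessary, we take $b>0$. The letter $C$ denotes constants independent of $n$ and $k$. Put $h=1/n$, $t_k=kh$ and $\Delta_k=[t_{k-1},t_k]$. Sums and maxima over $k$ run from $1$ to $N$, and $\E_k$ is the conditional expectation given the past at time $t_{k-1}$. Let $w=\sqrt{1+u^2}$. For $f=a,b,c,u,w$ we write $f_k=f(X_{t_{k-1}})$. Thus $h\sum_kw_k^2=T+I_n$.

The equation for $X$ gives
\begin{equation}\label{dec}
I_n(\hat\theta_n-\theta)=\theta A_n+B_n,
\end{equation}
where
\[
A_n=\sum_kc_k\int_{\Delta_k}(a(X_s)-a_k)\,ds,\qquad
B_n=\sum_kc_k\int_{\Delta_k}b(X_s)\,dW_s .
\]
Likewise $J_t(\tilde\theta_t-\theta)=M_t=\int_0^tu(X_s)\,dW_s$, and $\langle M\rangle=J$. For a stochastic integral over $[0,T]$ such as $B_n$, the symbol $\langle B_n\rangle$ means its quadratic variation at time $T$.

The continuous-time part of the first lemma is due to Mishura \cite{Mis}. We include a proof.

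\begin{lemma}\label{l:info}
Almost surely, $J_t\to\infty$, $M_t/J_t\to0$ and $I_n\to\infty$.
\end{lemma}

\begin{proof}
Fix $j>0$ and let $\tau=\inf\{t:J_t\ge j\}$. Under the equivalent measure with density $\exp\{-\theta M_\tau-\theta^2J_\tau/2\}$, the stopped process $X^\tau$ is a local martingale.

On $\{\tau=\infty\}$ we have $\int_0^\infty b(X_s)^2ds=\infty$. Indeed, otherwise $X$ would converge to a finite limit, at which $b>0$, a contradiction. By the Dambis--Dubins--Schwarz theorem, on this event $J_\infty=\int_0^\infty c(\beta_s)^2ds$ for a Brownian motion $\beta$. This integral is infinite, because $c$ is continuous and $c\not\equiv0$. Hence $\tau<\infty$ a.s., and $J_t\to\infty$.

The second claim is the strong law for continuous local martingales. Finally, convergence of Riemann sums gives $\liminf_nI_n\ge J_t$ for each $t$.
\end{proof}

Since no deterministic order is known for $I_n$, we need martingale bounds with random normalization.

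\begin{lemma}\label{l:mart}
Let $U$ be a continuous local martingale with $U_0=0$.
\begin{itemize}
\item[\rm(i)] For $r,\lambda>0$, $\pr(|U_t|\ge r+\lambda\langle U\rangle_t\text{ for some }t)\le2e^{-2\lambda r}$.
\item[\rm(ii)] $\sup_t|U_t|/(1+\langle U\rangle_t)^{3/5}$ is bounded in probability, uniformly in $U$.
\item[\rm(iii)] If $\xi_k$ is measurable at time $t_k$ and $|\E_k\xi_k|+\E_k\xi_k^2\le Chw_k^2$, then $\sum_k\xi_k=O_P(T+I_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply the maximal inequality to the supermartingales $\exp\{\pm2\lambda U-2\lambda^2\langle U\rangle\}$.

(ii) Use (i) with $r=R2^{3j/5}$ and $\lambda=2^{-2j/5}$ for each $j\ge0$. Outside an event of probability at most $2\sum_j\exp\{-2R2^{j/5}\}$, we have $|U_t|\le(R+2)2^{3j/5}$ whenever $2^j\le1+\langle U\rangle_t<2^{j+1}$. This probability vanishes as $R\to\infty$.

(iii) Let $s_k=1+h\sum_{j\le k}w_j^2$. The martingale $\mu_k=\sum_{j\le k}(\xi_j-\E_j\xi_j)/s_j$ satisfies
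$\E\mu_N^2\le C\E\sum_k(s_k-s_{k-1})/s_k^2\le C$.
Summation by parts gives $|\sum_k\xi_k|\le s_N(C+2\max_k|\mu_k|)$. Now use Doob's inequality and $T\ge1$.
\end{proof}

Define
\[
r_k=\frac1{b_k}\sup_{s\in\Delta_k}|X_s-X_{t_{k-1}}|,\quad
y_k=\frac1{b_k}\sup_{s\in\Delta_k}\Big|\int_{t_{k-1}}^sb(X_v)\,dW_v\Big|,\quad
\zeta_k=\frac{y_k}{\sqrt h\,(1+|\theta u_k|h)},
\]
and $\Gamma_n=h^2\sum_k\zeta_k^2$. Split $B_n=B_n'+B_n''$, where $B_n'$ collects the summands with $|u_k|\le n$.

\begin{lemma}\label{l:crude}
Let $0<\varepsilon\le1/4$. Almost surely, for all large $n$ and all $k$,
\begin{gather}
\zeta_k\le n^\varepsilon,\qquad r_k\le4|\theta u_k|h+2\sqrt h\,\zeta_k,\label{step}\\
|A_n|\le ChI_n+C\sqrt{\Gamma_nI_n},\qquad\langle B_n'\rangle\le CI_n,\qquad|B_n''|\le Cn^{-1/4}I_n.\label{crude}
\end{gather}
Moreover, $\Gamma_n=O_P(hT)$ and $B_n/I_n\toP0$.
\end{lemma}

\begin{proof}
By (B1), $r_k\le|\theta|h(|u_k|+Lr_k)+y_k$. So $r_k\le2|\theta u_k|h+2y_k$ for large $n$. Let $p\ge2$, and let $\|\cdot\|_p$ be the $L_p$-norm under $\E_k$. The norms of $r_k$ and $y_k$ are finite by linear growth of the coefficients. The Burkholder--Davis--Gundy inequality gives
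\[
\|y_k\|_p\le C_p\sqrt h\,(1+L\|r_k\|_p)\le C_p\sqrt h\,(1+2L|\theta u_k|h+2L\|y_k\|_p).
\]
Hence $\E\zeta_k^p$ is bounded uniformly in $k$ and large $n$. Taking $p=2$ gives $\Gamma_n=O_P(hT)$. Taking $p$ large and using the Borel--Cantelli lemma gives the first bound in \eqref{step}. The second follows because $\sqrt h\zeta_k\le1$.

Next, $|A_n|\le Lh\sum_k|u_k|r_k$, so the bound on $A_n$ follows from \eqref{step} and the Cauchy--Schwarz inequality. If $|u_k|\le n$, then $r_k\le C$, and so $|c_k|b(X_s)\le C|u_k|$ on $\Delta_k$. This bounds $\langle B_n'\rangle$. If $|u_k|>n$, the $k$th summand of $B_n$ has modulus at most $|u_k|y_k\le C\sqrt h\zeta_k\,hu_k^2$. This bounds $B_n''$.

Finally, for any $r,\lambda>0$, Lemma~\ref{l:mart}(i) gives $|B_n'|\le r+C\lambda I_n$ with probability at least $1-2e^{-2\lambda r}-o(1)$. Let $n\to\infty$, then $r\to\infty$, then $\lambda\to0$.
\end{proof}

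To compare sums with integrals, put
\[
V_n=\sum_k\int_{\Delta_k}\big\{(u(X_s)-u_k)^2+(u(X_s)-c_kb(X_s))^2\big\}\,ds .
\]
Then
\begin{equation}\label{V1}
|\sqrt{I_n}-\sqrt{J_T}|\le\sqrt{V_n},\qquad\langle B_n-M_T\rangle\le V_n .
\end{equation}
By (B1),
\begin{equation}\label{ulip}
|u(x)-u(z)|\le2L(1+|u(z)|)\frac{|x-z|}{b(z)}\qquad\text{if }2L|x-z|\le b(z).
\end{equation}
Also $|u_k-c_kb(X_s)|\le L|u_k|r_k$ on $\Delta_k$. Therefore
\begin{equation}\label{V2}
V_n\le Ch\sum_kw_k^2r_k^2\qquad\text{if }2L\max_kr_k\le1 .
\end{equation}

\begin{lemma}\label{l:comp}
Under \eqref{F}, $V_n=O_P(hT+n^{-1/2}I_n)$. If in addition $hT/\max(I_n,J_T)\toP0$, then $I_n/J_T\toP1$.
\end{lemma}

\begin{proof}
By \eqref{F} and \eqref{step}, $r_k^2\le O_P(1)\,h(1+\zeta_k^2)$ uniformly in $k$, and $\zeta_k^2\le\sqrt n$. So \eqref{V2} applies with probability tending to one and gives $V_n=O_P(hT+\Gamma_n+n^{-1/2}I_n)$. The second claim follows from \eqref{V1}.
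\end{proof}

The bound on $A_n$ in \eqref{crude} is too weak for Theorem~\ref{t:comp}. We improve it by writing the quadrature error as a telescoping sum plus terms that are nearly centered. This is a form of the classical martingale--coboundary decomposition. For stationary processes, quadrature bounds were derived by spectral calculus in \cite{AC}. Here we use the Fourier calculus of the Wiener process within each step, so stationarity is not needed.

\begin{lemma}\label{l:quad}
There is a real function $q$ with $\int(1+|z|)|q(z)|\,dz<\infty$ that has the following property. For a Lipschitz function $G$ and $f\in C[0,h]$ put
\begin{gather*}
K(y)=hG(y)+h\int G(y+\sqrt h\,z)q(z)\,dz,\\
\Psi(f)=\int_0^h\{G(f(s))-G(f(0))\}\,ds-K(f(h))+K(f(0)).
\end{gather*}
Then $\E\Psi(y+W)=0$ for every $y\in\R$.
\end{lemma}

\begin{proof}
The even function $\hat q(\xi)=(e^{\xi^2/2}-1)^{-1}-2/\xi^2$ extends smoothly to $\xi=0$, and $\hat q,\hat q''\in L_2(\R)$. So $\hat q(\xi)=\int e^{i\xi z}q(z)\,dz$ for a real $q$ with $(1+z^2)q\in L_2(\R)$. The Cauchy--Schwarz inequality gives the stated integrability.

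The quantity $\E\Psi(y+W)$ is the integral of $G$ against a finite signed measure with a finite first moment. It suffices to show that its Fourier transform vanishes. For $G(x)=e^{i\xi(x-y)/\sqrt h}$ and $\lambda=\xi^2/2>0$,
\[
\E\Psi(y+W)=h\Big(\frac{1-e^{-\lambda}}\lambda-1\Big)+h(1-e^{-\lambda})\Big(\frac1{1-e^{-\lambda}}-\frac1\lambda\Big)=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:fine}
Under \eqref{F}, $\theta A_n=O_P(h(T+I_n))$.
\end{lemma}

\begin{proof}
We may assume that $\theta\ne0$.

\emph{Step 1: change of scale.}
The map $F(x)=\int_0^xdz/b(z)$ is a bijection of $\R$ with locally Lipschitz derivative. By the It\^o--Tanaka and occupation formulas, $Y=F(X)$ satisfies
\[
dY_t=\big(\theta u-\tfrac12b'\big)(X_t)\,dt+dW_t,
\]
where $b'$ is a Borel version of the derivative with $|b'|\le L$. Write $\bar f=f\circ F^{-1}$. Since $bu'=a'-ub'$ and $b^2c'=a'-2ub'$, we have a.e.
\begin{equation}\label{lamp}
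|\bar a'|\le L\bar b,\qquad|\bar b'|\le L\bar b,\qquad|\bar w'|\le2L\bar w,\qquad|\bar c'|\le3L\bar w/\bar b .
\end{equation}
In particular, $\bar b$ and $\bar w$ change by a factor of at most $e^{2L}$ over a unit interval.

Fix $R\ge1$; constants may now depend on $R$. We apply Lemma~\ref{l:quad} to
\[
G(y)=\int_0^y\bar c(z)\bar a'(z)\ind\{\bar w(z)\le e^{2L}R\sqrt n\}\,dz .
\]
We have $|G'|\le C\min(\bar w,\sqrt n)$. So $|G'(y+\sqrt hz)|$ is at most $C\bar w(y)$ for $|z|\le\sqrt n$, and at most $C|z|$ otherwise. Consequently,
\begin{equation}\label{K}
|K'|\le Ch\min(\bar w,\sqrt n)\quad\text{a.e.}
\end{equation}

\emph{Step 2: localization.}
For $0\le s\le h$ let $Y^k_s=Y_{t_{k-1}+s}$ and $W^k_s=W_{t_{k-1}+s}-W_{t_{k-1}}$. Let $\|\cdot\|$ be the supremum norm on $[0,h]$, and set
\[
D_k=\|Y^k-Y^k_0\|,\qquad\chi_k=\ind\{w_k\le R\sqrt n,\ \|W^k\|\le1/2\}.
\]
We have $N\pr(\|W^1\|>1/2)\to0$. So by \eqref{F}, $\liminf_n\pr(\chi_k=1\text{ for all }k)$ tends to one as $R\to\infty$.

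Suppose that $\chi_k=1$. Within distance one of $Y^k_0$, the drift of $Y$ is bounded by $Cw_k$, and $Cw_kh<1/2$ for large $n$. So $Y^k$ cannot leave this neighborhood, and
\begin{equation}\label{loc}
D_k\le1,\qquad\|Y^k-Y_0^k-W^k\|\le Chw_k\le C\sqrt h .
\end{equation}
In particular, $\E_k\chi_kD_k^2\le Ch$.

\emph{Step 3: the nearly centered terms.}
On $\{\chi_k=1\}$ the indicator in $G$ equals one along $Y^k$. With $y=Y^k_0$, \eqref{lamp} gives
\[
\big|\bar c(y)\{\bar a(Y^k_s)-\bar a(y)\}-G(Y^k_s)+G(y)\big|
=\Big|\int_y^{Y^k_s}(\bar c(y)-\bar c(z))\bar a'(z)\,dz\Big|\le Cw_kD_k^2 .
\]
Thus the $k$th summand of $A_n$ equals
\begin{equation}\label{summand}
K(Y_{t_k})-K(Y_{t_{k-1}})+\Psi(Y^k)+he_k,\qquad|e_k|\le Cw_kD_k^2 .
\end{equation}
On the same event, \eqref{K} and \eqref{loc} give
\[
|\Psi(Y^k)|\le Chw_kD_k,\qquad|\Psi(Y^k)-\Psi(y+W^k)|\le Ch^2w_k^2 .
\]
Everywhere, $|\Psi(y+W^k)|\le C\sqrt h\,\|W^k\|$. Since $\E_k\Psi(y+W^k)=0$, it follows that
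\[
|\E_k\chi_k\Psi(y+W^k)|\le C\sqrt h\,\E\big[\|W^k\|\ind\{\|W^k\|>1/2\}\big]\le C\sqrt h\,\E\|W^k\|^3\le Ch^2 .
\]
Therefore $\xi_k=\chi_k(h^{-1}\Psi(Y^k)+e_k)$ satisfies the hypothesis of Lemma~\ref{l:mart}(iii).

\emph{Step 4: the telescoping term.}
Let $\xi_k'=\chi_k\int_{Y_{t_{k-1}}}^{Y_{t_k}}\bar w(z)\,dz$. By \eqref{lamp} and \eqref{loc},
\[
|\xi_k'|\le C\chi_kw_kD_k,\qquad|\xi_k'-\chi_kw_kW^k_h|\le C\chi_k(hw_k^2+w_kD_k^2).
\]
By symmetry $\E_k\chi_kW_h^k=0$. So Lemma~\ref{l:mart}(iii) applies to $\xi_k'$ as well. If all $\chi_k$ equal one, then \eqref{K} gives
\[
|K(Y_T)-K(Y_0)|\le Ch\Big|\int_{Y_0}^{Y_T}\bar w(z)\,dz\Big|=Ch\Big|\sum_k\xi_k'\Big| .
\]
On this event, summing \eqref{summand} yields $|A_n|\le h|\sum_k\xi_k|+Ch|\sum_k\xi_k'|$. The right side is $O_P(h(T+I_n))$, and $R$ was arbitrary.
\end{proof}

We next prove a central limit theorem over regeneration cycles, with no condition on the tail of the cycle length. The tightness estimate at the start of the proof is the renewal form of the deterministic equivalents of \cite{Chen,LL}.

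\begin{lemma}\label{l:ren}
Let $(\tau_j,\xi_j)$, $j\ge1$, be i.i.d.\ pairs with $0<\tau_1<\infty$, $\E\xi_1=0$ and $\E\xi_1^2<\infty$. Let $\nu_t=\max\{j\ge0:\tau_1+\dots+\tau_j\le t\}$. Then
$\nu_t^{-1/2}\sum_{j\le\nu_t}\xi_j\Rightarrow N(0,\E\xi_1^2)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Put $v_t=t/\E(\tau_1\wedge t)$, so that $v_t\to\infty$. Wald's identity for $\sum_{j\le\nu_t+1}(\tau_j\wedge t)\le2t$ gives $\E\nu_t\le2v_t$. Markov's inequality gives
$\pr(\nu_t<i)\le\pr(\sum_{j\le i}(\tau_j\wedge t)\ge t)\le i/v_t$ for integers $i\ge1$.
Let $\xi_j''$ be any fixed centered, square integrable function of $(\tau_j,\xi_j)$. Restricting to $v_t/R\le\nu_t\le Rv_t$ and using Kolmogorov's inequality, we get
\begin{equation}\label{kolm}
\limsup_{t\to\infty}\pr\Big(\Big|\sum_{j\le\nu_t}\xi_j''\Big|>\varepsilon\sqrt{\nu_t}\Big)\le\frac3R+\frac{R^2\,\E(\xi_1'')^2}{\varepsilon^2},\qquad R\ge1,\ \varepsilon>0.
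\end{equation}

Fix $\ell$ with $p=\pr(\tau_1\le\ell)>0$, and call $j$ short if $\tau_j\le\ell$. For short $j$ put
\[
\tau_j^*=\E[\tau_1\mid\tau_1\le\ell],\qquad\xi_j'=\xi_j-\E[\xi_1\mid\tau_1\le\ell].
\]
For the other $j$ put $\tau_j^*=\tau_j$ and $\xi_j'=0$. Let $\nu_t^*$ be the counting process of $(\tau_j^*)$. The differences $\tau_j-\tau_j^*$ are i.i.d., bounded and centered, so $\sum_{j\le i}(\tau_j-\tau_j^*)=o(i)$ a.s. The $\tau_j^*$ are bounded below by a positive constant. Hence $|\nu_t^*-\nu_t|\le1+o(\nu_t)$, that is, $\nu_t/\nu_t^*\to1$ a.s.

Condition on the whole sequence $(\tau_j^*)$. Then $\nu_t^*$ and the set of short indices are deterministic. The $\xi_j'$ with short $j$ are i.i.d.\ and centered, and $(p+o(1))\nu_t^*$ of them have $j\le\nu_t^*$. Anscombe's central limit theorem for random indices gives
\[
\nu_t^{-1/2}\sum_{j\le\nu_t}\xi_j'\Rightarrow N(0,\E(\xi_1')^2)
\]
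for almost every value of the conditioning sequence, and therefore unconditionally. As $\ell\to\infty$, the centered variable $\xi_1''=\xi_1-\xi_1'$ tends to zero in $L_2$. So \eqref{kolm} completes the proof.
\end{proof}

\begin{lemma}\label{l:rec}
Under {\rm(B3)}, the process $X$ is recurrent, $J_t=O(t)$ a.s., $M_t/\sqrt{J_t}\Rightarrow N(0,1)$, and \eqref{F} holds.
\end{lemma}

\begin{proof}
Let $\psi=\varphi^{-1/2}$. By (B3), $\psi'=\theta c\psi\in L_2(\R)$, so
\begin{equation}\label{psi}
|\psi(x)-\psi(y)|\le C|x-y|^{1/2}.
\end{equation}
Hence $\varphi(x)\ge C^{-1}(1+|x|)^{-1}$ and $\Phi(\pm\infty)=\pm\infty$. So $X$ is recurrent.

Cut the path into i.i.d.\ cycles, each going from $x_0$ to $x_0+1$ and back. Let $\tau_j$, $\xi_j$ and $\eta_j$ be the increments of $t$, $M$ and $J$ over the $j$th cycle. The Green function formula for scalar diffusions (compare \cite[Lemma~3]{HZ}) gives
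\[
\E\eta_1=2\big(\Phi(x_0+1)-\Phi(x_0)\big)\int u^2\,dm\in(0,\infty).
\]
Thus $\E\xi_1=0$ and $\E\xi_1^2=\E\eta_1$. By Doob's inequality, the oscillation of $M$ over the $j$th cycle is square integrable, so it is $o(\sqrt j)$ a.s. Together with the strong law, this gives, a.s.,
\begin{equation}\label{cyc}
J_t/\nu_t\to\E\eta_1,\qquad\nu_t/t\to1/\E\tau_1\in[0,\infty),\qquad M_t=\sum_{j\le\nu_t}\xi_j+o(\sqrt{\nu_t}).
\end{equation}
So $J_t=O(t)$, and Lemma~\ref{l:ren} gives the normal limit.

It remains to prove \eqref{F} for $\theta\ne0$. The gambler's ruin formula, applied to both halves of a cycle, gives
\begin{equation}\label{ruin}
\pr\Big(\sup_{s\le\tau_1}|\Phi(X_s)-\Phi(x_0)|\ge r\Big)\le C/r,\qquad r>0 .
\end{equation}
Let $|u(z)|=\lambda>\max(1,2|u(x_0)|)$, and put $\delta=b(z)/(8L)$. By \eqref{ulip}, $|u-u(z)|\le\lambda/2$ on $[z-\delta,z+\delta]$. So this interval does not contain $x_0$. On it, $c$ has constant sign and $|c|\ge\lambda/(32L\delta)$.

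Put $\varepsilon=|\theta|/(64L)$. If $|x-z|\le\delta/2$, one of the values $\psi(x\pm\delta/2)$ is at least $e^{\varepsilon\lambda}\psi(x)$. By \eqref{psi}, $(e^{\varepsilon\lambda}-1)\psi(x)\le C\sqrt\delta$. Integrating $\varphi=\psi^{-2}$ over the half of $[z-\delta/2,z+\delta/2]$ nearer to $x_0$, we find
\[
|\Phi(z)-\Phi(x_0)|\ge C^{-1}(e^{\varepsilon\lambda}-1)^2 .
\]
Take $\lambda=\sqrt n$. By \eqref{cyc} and \eqref{ruin},
$\pr(\sup_{s\le T}|u(X_s)|\ge\sqrt n)\le o(1)+CTe^{-2\varepsilon\sqrt n}\to0$.
\end{proof}

The last lemma serves the examples. Put $\rho(x)=\sqrt{1+x^2}$.

\begin{lemma}\label{l:pow}
Let $b\equiv1$, $0<\gamma<1$ and $C^{-1}\rho^{2\gamma-1}\le\varphi\le C\rho^{2\gamma-1}$. Then
\begin{equation}\label{occ}
\lim_{R\to\infty}\limsup_{t\to\infty}\frac1t\,\E\int_0^t\ind\big\{|X_s|\notin[\sqrt t/R,R\sqrt t]\big\}\,ds=0 .
\end{equation}
Under {\rm(B3)}, $\E J_t=O(t^\gamma)$ and $J_t\asymp_Pt^\gamma$. If instead $d\le C\rho^{2\sigma-2}$ with $\gamma<\sigma<1$, then $\E J_t=O(t^\sigma)$.
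\end{lemma}

\begin{proof}
For Borel $f\ge0$ of polynomial growth, let
$H_f(x)=2\int_0^x\varphi(y)\int_0^yf(z)\varphi(z)^{-1}dz\,dy\ge0$.
Then $\frac12H_f''+\theta aH_f'=f$ a.e., and It\^o's formula gives
\[
\E\int_0^tf(X_s)\,ds=\E H_f(X_t)-H_f(x_0).
\]
For $f\equiv1$ we have $H_f(x)\ge x^2/C$, so $\E X_t^2\le C(1+t)$. For $f=\ind_{[-r,r]}$ with $r\ge1$ we have $H_f\le Cr^{2-2\gamma}\rho^{2\gamma}$. By the inequalities of Chebyshev and Jensen, the upper limit in \eqref{occ} is at most $C(R^{-2}+R^{2\gamma-2})$.

For $f=d$ we have $H_f\le C\rho^{2\gamma}$ under (B3), and $H_f\le C\rho^{2\sigma}$ in the other case. This gives both bounds on $\E J_t$.

For the lower bound under (B3), note that by \eqref{occ} the process $|X|$ reaches $\sqrt t/R$ before time $t$ with probability close to one when $R$ is large. By \eqref{ruin}, a given cycle does so with probability at most $CR^{2\gamma}t^{-\gamma}$. Hence $t^\gamma/(\nu_t+1)$ is bounded in probability, and \eqref{cyc} applies.
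\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:comp}]
Condition \eqref{S} says that $hT=o_P(I_n^{1/2})$ and $h=o_P(I_n^{-1/2})$. So Lemma~\ref{l:comp} gives $I_n/J_T\toP1$ and $V_n=O_P(I_n^{3/4})$. By \eqref{V1} and Lemma~\ref{l:mart}(ii),
\[
B_n-M_T=O_P(I_n^{9/20})=o_P(\sqrt{I_n}).
\]
By Lemma~\ref{l:fine} and \eqref{S}, $\theta A_n=o_P(\sqrt{I_n})$. Now \eqref{dec} gives $Z_n=M_T/\sqrt{I_n}+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The last sentence of the theorem follows from Lemma~\ref{l:info}.

(i) By \eqref{dec} and Lemma~\ref{l:crude}, $\hat\theta_n-\theta=O_P(\sqrt{hT/I_n})+o_P(1)$. This proves the first claim.

Let $\alpha<1$ and $\varepsilon=\min(\alpha,1-\alpha)/4$. The following bounds hold a.s.\ for all large $n$. By \eqref{step}, $\Gamma_n\le n^{\alpha-1+2\varepsilon}$. So \eqref{crude} gives $A_n/I_n\to0$ and $B_n''/I_n\to0$. By Lemma~\ref{l:mart}(i) and the Borel--Cantelli lemma,
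\[
|B_n'|\le n^{2\varepsilon/3}+Cn^{-\varepsilon/3}I_n,\qquad|B_n-M_T|\le1+n^\varepsilon V_n .
\]
Along those $n$ with $I_n>n^\varepsilon$, the first bound gives $B_n/I_n\to0$.

If $I_n\le n^\varepsilon$, then $u_k^2\le n^{1+\varepsilon}$, and $r_k\le Cn^{\varepsilon-1/2}$ by \eqref{step}. By \eqref{V2},
$V_n\le Cn^{2\varepsilon-1}(T+I_n)\le Cn^{-2\varepsilon}$.
So along these $n$ we have $B_n=M_T+O(1)$, and $J_T/I_n\to1$ by \eqref{V1}. Lemma~\ref{l:info} again gives $B_n/I_n\to0$. Hence $\hat\theta_n\to\theta$ a.s.

(ii) By Lemmas~\ref{l:rec} and \ref{l:comp}, \eqref{F} holds and $I_n=(1+o_P(1))J_T=O_P(T)$. So the hypothesis implies \eqref{S}. Theorem~\ref{t:comp} and Lemma~\ref{l:rec} give $Z_n\Rightarrow N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
We choose a drift that oscillates on the scale $\sqrt h$ of one increment when $|x|$ is of order $\sqrt T$. Put $\kappa=1/\alpha$ and $\sigma=1-\kappa$, so that $T^{-\kappa}\sim h$ and $T^\sigma\sim hT\sim n^{\alpha-1}$. For $\gamma\in(0,1)\setminus\{\sigma\}$ let
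\[
a(x)=\Big(\frac12-\gamma\Big)\frac x{1+x^2}+\rho(x)^{-\kappa}\cos g(x),\qquad g(x)=\int_0^x\rho(y)^\kappa\,dy .
\]
This function is smooth, $a'$ is bounded, and $|a|\le C\rho^{\sigma-1}$. Integration by parts shows that $\int_0^x\rho^{-\kappa}\cos g\,dy=\int_0^x\rho^{-2\kappa}\,d(\sin g)$ is bounded. So $\varphi$ satisfies the hypothesis of Lemma~\ref{l:pow}, and (B3) holds if $\gamma>\sigma$. In either case,
\begin{equation}\label{EJ}
\E J_T=O(T^{\max(\gamma,\sigma)})=o(T).
\end{equation}
Since $b\equiv1$,
\begin{equation}\label{AQ}
2A_n=J_T-I_n-Q_n,\qquad Q_n=\sum_kq_k,\qquad q_k=\int_{\Delta_k}(a(X_s)-a_k)^2ds .
\end{equation}

\emph{Step 1: $J_T-I_n=o_P(hT)$.}
Apply Lemma~\ref{l:quad} to the bounded Lipschitz function $G=a^2$. Then $|K|\le Ch$, and $\Psi$ is $Ch$-Lipschitz in the supremum norm and vanishes on constant paths. With $\Psi_k=\Psi(X_{t_{k-1}+\,\cdot})$,
\[
J_T-I_n=K(X_T)-K(x_0)+\sum_k\Psi_k .
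\]
We have $\E\Psi_k^2\le Ch^3$. Comparison with the driftless path gives $|\E_k\Psi_k|\le Ch\,\E_k\int_{\Delta_k}|a(X_s)|\,ds$. Therefore, by \eqref{EJ},
\[
\E|J_T-I_n|\le Ch\big(1+\sqrt T+\sqrt{T\,\E J_T}\big)=o(hT).
\]

\emph{Step 2: $Q_n\asymp_PhT$.}
Since $\E q_k^2\le Ch^4$ and $hT=h^2N$, we have $Q_n=O_P(hT)$ and $Q_n=\sum_k\E_kq_k+o_P(hT)$.

Fix $R\ge1$ and let $\sqrt T/(2R)\le|x|\le2R\sqrt T$. Then $\omega=\sqrt h\,\rho(x)^\kappa$ stays in a compact subset of $(0,\infty)$. Since $g''$ is bounded, Taylor's formula gives
\[
h^{-1/2}\{a(x+\sqrt hz)-a(x)\}=\omega^{-1}\{\cos(g(x)+\omega z)-\cos g(x)\}+o(1),
\]
uniformly in such $x$ and in bounded $z$. The left side is bounded by $C|z|$ for all $z$, and the drift moves $X$ by at most $Ch$ in one step. So, when $X_{t_{k-1}}=x$,
\[
h^{-2}\E_kq_k=\omega^{-2}\int_0^1\E\{\cos(g(x)+\omega W_s)-\cos g(x)\}^2ds+o(1),
\]
uniformly in such $x$. The main term is positive and continuous in $(\omega,\,g(x)\bmod2\pi)$. Hence it is bounded below by a positive constant depending on $R$.

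By \eqref{step}, $\max_kr_k\to0$. So by \eqref{occ}, at least half of the points $X_{t_{k-1}}$ lie in the stated range, with a probability whose lower limit tends to one as $R\to\infty$. This proves Step~2.

\emph{Step 3: conclusion.}
By \eqref{AQ} and the two steps, $-A_n\asymp_PT^\sigma$.

For (i), take $\gamma<\sigma$. By \eqref{EJ} and Step~1, $I_n=O_P(T^\sigma)$. Also $Q_n\le2I_n+2J_T=4I_n+o_P(T^\sigma)$. So $I_n\asymp_PT^\sigma$. Since $B_n/I_n\toP0$, \eqref{dec} gives $\theta-\hat\theta_n\asymp_P1$.

Now take $\gamma>\sigma$. By Lemma~\ref{l:pow} and Step~1, $I_n\asymp_PT^\gamma$ and $I_n/J_T\toP1$. Moreover, $\E(B_n-M_T)^2=\E Q_n=o(T^\gamma)$. So Lemma~\ref{l:rec} gives $B_n/\sqrt{I_n}\Rightarrow N(0,1)$, while
\[
B_n/\sqrt{I_n}-Z_n=-A_n/\sqrt{I_n}\asymp_PT^{\sigma-\gamma/2}.
\]
Any $\gamma$ with $\sigma<\gamma<\min(1,2\sigma)$ proves (ii).

If $\alpha<2$, then $2\sigma<1$ and we may take $\gamma=2\sigma$. Then $\sqrt{I_n}\asymp_Pn^{\alpha-1}$, and the last display shows that
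\[
\liminf_n\E\big[\arctan(B_n/\sqrt{I_n})-\arctan Z_n\big]>0 .
\]
Hence $\limsup_n\E\arctan Z_n<0$, which proves (iii).
\end{proof}

\end{document}
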